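# A SHORT PROOF OF WHITT'S APPROXIMATION BOUND FOR DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

Whitt (1978) bounded the distance between the optimal return functions of two comparable dynamic programs whose return operators are bounded, monotone and contracting. A short self-contained proof is given under the same hypotheses, with arbitrary state and action sets and without assuming that optimal policies exist. The bound contains the optimality equation as a special case, so that equation is proved rather than quoted. One chain of inequalities replaces the usual construction and identification of a fixed point of the maximization operator. Whitt's policy bounds, one with a better constant, and his two limit theorems are then deduced.

*Key words.* Dynamic programming, approximation, optimality equation, monotone contraction operators.

## 1. Introduction and summary.

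When a large dynamic program is replaced by a smaller one, an error is made in every period. The main result of Whitt (1978), his Theorem 3.1, says that the resulting error in the optimal return is at most $(1-c)^{-1}$ times the one-period error. Here $c$ is the contraction modulus, and the one-period error is measured only at the solution of the smaller program. Whitt's proof quotes the optimality equation from Denardo (1967) and then treats the upper and lower bounds separately, each by an induction and a passage to the limit. The quoted equation is itself a special case of the theorem (Remark (1) in §3), so a complete proof must account for it. The aim of this note is to shorten the complete proof.

The model is described and the optimality equation is proved in §2. The main theorem follows at the start of §3. These two proofs use monotonicity once, iterate no operator, and need no fixed point other than the policy returns that define the model. The rest of the note consists of consequences: the policy bounds in §3, the limit theorems in §4, and a weakening of the monotonicity assumption in §5. Whitt's §§6–7 are not treated.

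The shortest earlier route known to us has two parts. The first is the standard proof of the optimality equation; see Denardo (1967), §2.1 of Bertsekas (2022) and, for Markov decision processes, Light (2023). It obtains a fixed point $g$ of the maximization operator from Banach's theorem, shows by monotone iteration that no policy earns more than $g$, and shows that some policy earns nearly $g$. The second part is the familiar perturbation estimate for fixed points of contractions. Bounds of this kind are given by Bozkurt, Mahajan, Nayyar and Ouyang (2024) for Markov decision processes on common spaces, with the optimality equation as a hypothesis. We keep the second part and claim no novelty for it. The saving is in the first, where $g$, its existence proof and the monotone iteration all disappear.

The closest precedent for §2 is the treatment of finite Markov decision processes in Szepesvári (2021). The idea of starting from the inequality $f\le Ff$ and a policy that is greedy for $f$ is found there. That argument takes an exactly maximizing policy and iterates its operator. The order-theoretic proofs of Sargent and Stachurski (2025) also assume exact maximizers, which need not exist in Whitt's setting. What we add is the closing step (2.3), which needs neither maximizers nor iteration.

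## 2. The model and the optimality equation.

We use Whitt's notation. There is a nonempty set $S$ of states and a nonempty set $A_s$ of actions at each state. A *policy* is any element $\delta$ of $\Delta=\prod_{s\in S}A_s$. The space $V$ of bounded real functions on $S$ carries the supremum norm and the pointwise order. A real function $h(s,a,v)$ of $s\in S$, $a\in A_s$ and $v\in V$ defines operators $H_\delta$ by $(H_\delta v)(s)=h(s,\delta(s),v)$. For some constants $K_1$, $K_2$ and $0\le c<1$, the following hold for all $\delta\in\Delta$ and $u,v\in V$:

(B) $\|H_\delta v\|\le K_1+K_2\|v\|$.

(M) $H_\delta u\le H_\delta v$ whenever $u\le v$.

(C) $\|H_\delta u-H_\delta v\|\le c\|u-v\|$.

Every action is used by some policy, so (C) can be written as

$$|h(s,a,u)-h(s,a,v)|\le c\|u-v\|. \tag{2.1}$$

By definition, the *return* $v_\delta$ is the unique fixed point of the contraction $H_\delta$, and the *optimal return* is the pointwise supremum $f=\sup_\delta v_\delta$. It belongs to $V$, because $\|v_\delta\|\le\|H_\delta 0\|+c\|v_\delta\|$ gives $\|v_\delta\|\le(1-c)^{-1}K_1$. A policy is *$\epsilon$-optimal* if $v_\delta\ge f-\epsilon$. Write

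$$(Fv)(s)=\sup_{a\in A_s}h(s,a,v).$$

By (B), $Fv\in V$.

**THEOREM 2.1** (Denardo). $f=Ff$.

**PROOF.** By (M), every policy satisfies $v_\delta=H_\delta v_\delta\le H_\delta f\le Ff$. Taking the supremum over policies gives

$$v_\delta\le f\le Ff\qquad\text{for all }\delta\in\Delta. \tag{2.2}$$

It suffices to bring the two ends of (2.2) together. Given $\epsilon>0$, choose at each state an action $\delta(s)$ with $h(s,\delta(s),f)\ge(Ff)(s)-\epsilon$. By (C) and then (2.2),

$$\|Ff-v_\delta\|\le\epsilon+\|H_\delta f-H_\delta v_\delta\|\le\epsilon+c\|f-v_\delta\|\le\epsilon+c\|Ff-v_\delta\|. \tag{2.3}$$

Hence $\|Ff-f\|\le\|Ff-v_\delta\|\le(1-c)^{-1}\epsilon$, and $\epsilon$ is arbitrary. ∎

## 3. Comparing two models.

Take a second model satisfying (B), (M) and (C), with all its objects marked by tildes. The two are *comparable* if there are surjections $p:S\to\tilde S$ and $p:A_s\to\tilde A_{p(s)}$, $s\in S$, with right inverses $e:\tilde S\to S$ and $e_s:\tilde A_{p(s)}\to A_s$. Functions and policies are transferred by

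$$e(\tilde v)(s)=\tilde v(p(s)),\qquad p(v)(\tilde s)=v(e(\tilde s)),\qquad e(\tilde\delta)(s)=e_s(\tilde\delta(p(s))).$$

In particular $p(e(\tilde v))=\tilde v$. The one-period error at $v\in V$ is

$$K(v)=\sup_{s\in S,\ a\in A_s}|h(s,a,v)-\tilde h(p(s),p(a),p(v))|, \tag{3.1}$$

and $K(\tilde v)$ abbreviates $K(e(\tilde v))$. Here is the main theorem.

**THEOREM 3.1** (Whitt). *For comparable models,*

$$\|p(f)-\tilde f\|\le\|f-e(\tilde f)\|\le(1-c)^{-1}K(\tilde f).$$

**PROOF.** The value of $p(f)-\tilde f$ at $\tilde s$ is the value of $f-e(\tilde f)$ at $e(\tilde s)$, which gives the first inequality. Since $p$ maps $A_s$ onto $\tilde A_{p(s)}$, Theorem 2.1 for the two models reads

$$f(s)=\sup_{a\in A_s}h(s,a,f),\qquad e(\tilde f)(s)=\sup_{a\in A_s}\tilde h(p(s),p(a),\tilde f). \tag{3.2}$$

Inserting $h(s,a,e(\tilde f))$ and using (2.1) and (3.1) shows that corresponding terms differ by at most $c\|f-e(\tilde f)\|+K(\tilde f)$. So do the suprema. Thus

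$$\|f-e(\tilde f)\|\le c\|f-e(\tilde f)\|+K(\tilde f).\qquad∎$$

The main proof is complete. We turn to the remaining bounds of Whitt's §3. His Theorem 3.2 is the case $\tilde v=\tilde v_{\tilde\delta}$ of the next statement, a form of the residual bound in Theorem 1 of Denardo (1967).

**THEOREM 3.2.** *For comparable models and all $\tilde\delta\in\tilde\Delta$ and $\tilde v\in\tilde V$,*

$$\|v_{e(\tilde\delta)}-e(\tilde v)\|\le(1-c)^{-1}\bigl(K(\tilde v)+\|\tilde H_{\tilde\delta}\tilde v-\tilde v\|\bigr).$$

**PROOF.** Put $\delta=e(\tilde\delta)$, so that $p(\delta(s))=\tilde\delta(p(s))$. In the list

$$v_\delta=H_\delta v_\delta,\qquad H_\delta e(\tilde v),\qquad e(\tilde H_{\tilde\delta}\tilde v),\qquad e(\tilde v),$$

the consecutive distances are at most $c\|v_\delta-e(\tilde v)\|$, $K(\tilde v)$ and $\|\tilde H_{\tilde\delta}\tilde v-\tilde v\|$. Add them and rearrange. ∎

**COROLLARY.** *If $\tilde\delta$ is $\epsilon$-optimal in the second model, then*

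$$0\le f-v_{e(\tilde\delta)}\le(1-c)^{-1}\bigl(2K(\tilde f)+\epsilon\bigr).$$

**PROOF.** We have $\tilde f-\epsilon\le\tilde v_{\tilde\delta}\le\tilde H_{\tilde\delta}\tilde f\le\tilde F\tilde f=\tilde f$, so $\|\tilde H_{\tilde\delta}\tilde f-\tilde f\|\le\epsilon$. Add the bound of Theorem 3.2 at $\tilde v=\tilde f$ to that of Theorem 3.1. ∎

The one-period error may also be measured at $f$.

**THEOREM 3.3.** *For comparable models, $\|f-e(\tilde f)\|\le(1-\tilde c)^{-1}K(f)$.*

**PROOF.** This time insert $\tilde h(p(s),p(a),p(f))$ between corresponding terms of (3.2). The result is

$$\|f-e(\tilde f)\|\le K(f)+\tilde c\|p(f)-\tilde f\|\le K(f)+\tilde c\|f-e(\tilde f)\|.\qquad∎$$

**REMARKS.** (1) Theorem 3.1 contains Theorem 2.1. Let the second model be arbitrary. Give the first the same states and actions, let $p$ and $e$ be identity maps, and set $h(s,a,v)=\tilde h(s,a,\tilde f)$ for every $v$. Then (B), (M) and (C) hold with $c=0$, while $K(\tilde f)=0$ and $f=\tilde F\tilde f$. The bound therefore says that $\tilde F\tilde f=\tilde f$.

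(2) Whitt's version of the Corollary has $(1+\tilde c)\epsilon$ in place of $\epsilon$. The present constants cannot be lowered. Take one state, actions $0$ and $1$, identity maps and $k\ge0$. Omitting the state, let

$$\tilde h(0,v)=0,\qquad\tilde h(1,v)=-\epsilon,\qquad h(0,v)=k+cv,\qquad h(1,v)=-k-\epsilon+cv.$$

Then $\tilde f=0$, $K(\tilde f)=k$ and $f=(1-c)^{-1}k$. Action $1$ is $\epsilon$-optimal in the second model and loses exactly $(1-c)^{-1}(2k+\epsilon)$ in the first.

(3) In the remarks to his §3, Whitt obtains one side of Theorem 3.3 and notes that his argument does not give the other. A two-sided bound for Markov decision processes on common spaces is in Lemma 3 of Bozkurt et al. (2024).

## 4. Smaller models and limit theorems.

Whitt builds a *smaller model* by partitioning $S$ into nonempty sets $S_i$ and, for each $s\in S_i$, partitioning $A_s$ into nonempty sets $A_{sj}$, $j\in J_i$. The smaller model has one state for each $i$ and one action there for each $j\in J_i$. The maps $p$ record the indices, and the maps $e$ and $e_s$ select representatives.

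Call each set $\{(s,a):s\in S_i,\ a\in A_{sj}\}$ a *cell*. Let $L(v)$ be the supremum of $|h(s,a,v)-h(s',a',v)|$ over all $(s,a)$ and $(s',a')$ in a common cell, and write $L(\tilde v)$ for $L(e(\tilde v))$. The hypothesis of Whitt's limit theorems is the following.

(A) *The smaller model satisfies* (B), (M) *and* (C) *with modulus $c$, and each number $\tilde h(p(s),p(a),p(f))$ lies between the infimum and the supremum of $h(\cdot,\cdot,e(p(f)))$ over the cell containing $(s,a)$.*

The next estimate replaces his Lemma 5.1. A related estimate for state aggregation in Markov decision processes is due to Tsitsiklis and Van Roy (1996).

**THEOREM 4.1.** *Under* (A),

$$\|f-e(\tilde f)\|\le(1+c)(1-c)^{-1}L(f)\qquad\text{and}\qquad L(\tilde f)\le4(1-c)^{-1}L(f).$$

**PROOF.** If $p(s)=p(s')$, every action at either state shares a cell with an action at the other. Theorem 2.1 then gives $|f(s)-f(s')|\le L(f)$, so $\|f-e(p(f))\|\le L(f)$. By (2.1), all values of $h(\cdot,\cdot,e(p(f)))$ on the cell of $(s,a)$ are within $(1+c)L(f)$ of $h(s,a,f)$. Hence (A) gives $K(f)\le(1+c)L(f)$, and Theorem 3.3 gives the first inequality.

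For the second, (2.1) gives $L(\tilde f)\le L(f)+2c\|f-e(\tilde f)\|\le(1+c+2c^2)(1-c)^{-1}L(f)$. ∎

**COROLLARY** (Whitt's Theorems 5.1 and 5.2). (a) *There is a sequence of finite partitions such that $L_n(\tilde f_n)\to0$ and $\|f-e_n(\tilde f_n)\|\to0$ for any smaller models built on them that satisfy* (A).

(b) *Suppose that $A_s=A$ for all $s$, that $S$ and $A$ are compact metric spaces, and that $h(\cdot,\cdot,v)$ is continuous whenever $v$ is. Then every sequence of finite partitions of $S$ and of $A$ whose largest diameters tend to zero has the property in* (a).

**PROOF.** By Theorem 4.1, it suffices to obtain $L_n(f)\to0$.

(a) We use Whitt's partitions. Label $(s,a)$ with the integer $\lfloor nh(s,a,f)\rfloor$. By (B), only finitely many labels occur. Group the states by the set of labels available at them, and group the actions at each state by label. Then $L_n(f)\le1/n$.

(b) Let $d$ be the distance from $f$ to the continuous functions. If $v$ is continuous, then $h(\cdot,\cdot,v)$ is uniformly continuous, so $Fv$ is continuous. Theorem 2.1 and (2.1) give $d\le\|Ff-Fv\|\le c\|f-v\|$. Thus $d\le cd$, so $d=0$ and $f$ is continuous. Uniform continuity of $h(\cdot,\cdot,f)$ now gives $L_n(f)\to0$. ∎

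## 5. An extension.

Because no operator was iterated, (M) was used only to obtain

$$v_\delta\le H_\delta f\qquad\text{for all }\delta\in\Delta. \tag{5.1}$$

All the theorems and corollaries above therefore remain true, with the same proofs, when (M) is replaced by (5.1) in each model.

Some such assumption is needed. Let $S=\{1,2\}$ and $0<c<1$. Put $h(1,a,v)=a$ for $a\in\{0,1\}$, and give state $2$ a single action with $h(2,a,v)=-cv(1)$. Then (B) and (C) hold, but $f=(1,0)$ and $Ff=(1,-c)$. The construction in Remark (1) of §3 turns this into a pair of models for which the bound of Theorem 3.1 fails.
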